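# Sharp approximation error of Fourier neural networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper determines how well Silvescu's Fourier Neural Network (FNN) approximates functions of $d$ variables whose Fourier transform has total mass at most $C$. Zhumekenov, Takhanov, Castro and Assylbekov bounded the squared error of $n$ neurons by $C^24^{d-1}/n$. We prove that the worst-case squared error has exact order $C^2\min(1,d/n)$ for all $n$ and $d$, and that it is asymptotic to $C^2d/(2n)$ when $d$ and $n/d$ grow. When $n$ is proportional to $d$, it converges to an explicit step function. The lower bounds place no restriction on the weights. The order cannot be improved even if the cosines in each neuron are replaced by arbitrary real functions of one variable.

**KEYWORDS**

approximation error, Fourier neural networks, lower bounds, separable functions

## 1 | INTRODUCTION

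A basic question about a neural architecture is how many neurons it needs to reach a given accuracy. For two-layer networks of the usual kind, classical theorems answer it in terms of the Fourier transform of the target. These theorems do not cover the Fourier Neural Network (FNN) of Silvescu [1], in which every neuron multiplies $d$ cosines, one for each input coordinate.

Zhumekenov, Takhanov, Castro and Assylbekov [2] showed that $n$ such neurons achieve squared error $C^24^{d-1}/n$ in $L_2(\mu)$. Here $C$ bounds the mass of the Fourier transform and $\mu$ is any probability measure on a bounded set. This estimate is informative only when $n$ is exponential in $d$, and they left lower bounds as an open problem.

We give matching upper and lower bounds under the same assumptions. The correct factor in place of $4^{d-1}$ is asymptotically $d/2$. We then exhibit explicit targets for which a factor of order $d$ is necessary for every network built from real products. Section 2 reviews earlier work, Section 3 states the results and proves the sharp estimate, and Section 4 treats the explicit targets.

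## 2 | OVERVIEW

### 2.1 | General model

A *product network* with $n$ neurons is a mapping

$$x\to\sum_{k=1}^n\prod_{j=1}^d v_{kj}(x_j),\qquad x\in\mathbb R^d, \tag{1}$$

where the $v_{kj}$ are real functions of one variable. Silvescu's FNN is the special case

$$x\to\sum_{k=1}^n c_k\prod_{j=1}^d\cos(a_{kj}x_j+b_{kj}). \tag{2}$$

We write $\Sigma_n$ for the set of functions (2) with arbitrary real parameters.

### 2.2 | Existing bounds

The sampling argument of Maurey [3] and the work of Jones [4] and Barron [5] give squared error $C^2/n$ for sums of $n$ plane waves $\cos(w\cdot x+b)$. Siegel and Xu [6] obtained faster rates for such sums under additional moment conditions, along with lower bounds in fixed dimension. A neuron in (2) is a sum of up to $2^{d-1}$ plane waves, so these lower bounds do not reveal how the error of (2) depends on $d$. The rate $O(1/n)$ for Silvescu's FNN was conjectured in [7] and proved in [2].

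### 2.3 | Sums of separable functions

In numerical analysis, (1) is known as a separated representation [8]. Mohlenkamp and Monzón [9] proved that

$$\sin\Big(\sum_{j=1}^d\theta_j\Big)=\sum_{j=1}^d\sin\theta_j\prod_{k\ne j}\frac{\sin(\theta_k+\alpha_k-\alpha_j)}{\sin(\alpha_k-\alpha_j)}$$

whenever the denominators are nonzero. Thus every plane wave belongs to $\Sigma_d$. Together with [4], this already gives squared error $C^2/\lfloor n/d\rfloor$. We have not seen this consequence stated, but we regard it as the best bound available from earlier work.

### 2.4 | Discussion

Our upper bound is asymptotically half of this benchmark, and our lower bound shows that nothing further can be gained. The lower bounds are the main difficulty. Information about one plane wave says nothing once $n\ge d$, since the wave is then represented exactly. One has to show that a network cannot save neurons by sharing them among many waves, even with nearly equal frequencies and large cancelling coefficients.

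Several tools are borrowed. Lemma 1 is Maurey's argument with a shrinkage factor. Lemma 2 uses difference quotients of a product, a familiar device for separated representations [8]. Lemma 3 is an $L_2$ form of the substitution method of algebraic complexity [10]. The induction in Lemma 6 is modelled on Talagrand's inequality for control by several points [11]. The estimates for a single wave, (5) and (6), are auxiliary, and no novelty is claimed for them. The contribution lies in the results for the whole class, Theorems 1 and 2.

## 3 | MAIN RESULTS

### 3.1 | Proposition

For a bounded Borel set $B\subset\mathbb R^d$, let $\Gamma_{C,B}$ consist of the real functions on $B$ of the form

$$f(x)=\int_{\mathbb R^d}e^{iw\cdot x}\widetilde F(dw),$$

where $\widetilde F$ is a complex measure of total variation at most $C$. Define

$$\mathcal E(n,d)=\sup_{B,\mu}\ \sup_{f\in\Gamma_{1,B}}\ \inf_{P\in\Sigma_n}\int_B|f-P|^2\,d\mu,$$

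where $\mu$ ranges over probability measures on $B$. By scaling, the worst squared error for general $C$ is $C^2\mathcal E(n,d)$. The theorem of [2] gives $\mathcal E(n,d)\le4^{d-1}/n$. Put

$$\psi(t)=\frac1{(1+\sqrt t)^2}.$$

**Theorem 1.** *(a) For all $n,d\ge1$,*

$$\psi(n)\le\mathcal E(n,d)\le\psi(\lfloor n/d\rfloor)\le\min(1,d/n).$$

*(b) Let $d\ge32$, $r_-=\lfloor d/2-\sqrt{2d\ln d}\rfloor$ and $r_+=d-r_-$. For all $n\ge1$,*

$$\Big(1-\frac1d\Big)\,\psi\big(\lfloor n/r_-\rfloor\big)\le\mathcal E(n,d)\le\Big(1+\frac1d\Big)\,\psi\big(\lfloor n/r_+\rfloor\big). \tag{3}$$

Part (a) gives the exact value $\mathcal E(n,1)=(1+\sqrt n)^{-2}$. Since $r_\pm/d\to1/2$, part (b) has the following immediate consequence.

**Corollary 1.** *Let $d\to\infty$. If $n/d\to\infty$, then*

$$\mathcal E(n,d)=(1+o(1))\frac d{2n}.$$

*If $n/d\to\lambda<\infty$ and $2\lambda$ is not an integer, then $\mathcal E(n,d)\to\big(1+\sqrt{\lfloor2\lambda\rfloor}\big)^{-2}$.*

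The next theorem concerns the uniform measure and all product networks.

**Theorem 2.** *Let $d\ge2$, let $\mu$ be the uniform probability measure on $B=[0,2\pi]^d$, and let*

$$f_m(x)=\frac1m\sum_{l=1}^m\cos\big(l(x_1+\dots+x_d)\big)\in\Gamma_{1,B}.$$

*If $m\ge576\,n/(d-1)$, then every network $P$ of the form (1) with square integrable factors satisfies*

$$\int_B|f_m-P|^2\,d\mu\ge\frac1{8m}.$$

Take $m=\lceil576n/(d-1)\rceil\le1153\max(1,n/d)$ when $d\ge 2$, and use $\psi(n)\ge1/(4n)$ when $d=1$. The two theorems then give, for all $n,d\ge1$,

$$10^{-4}\min(1,d/n)\le\mathcal E(n,d)\le\min(1,d/n). \tag{4}$$

### 3.2 | Proof

Theorem 1 rests on five lemmas, two for the upper bounds and three for the lower bounds. We write $[n]=\{1,\dots,n\}$ and $\mathbb T=\mathbb R/2\pi\mathbb Z$. Compact groups carry their uniform probability measure. With $\operatorname{Bin}$ denoting a binomial random variable, set

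$$\rho_r=\mathbb P\{\operatorname{Bin}(d-1,1/2)<r\}.$$

**Lemma 1.** *Let $Z$ be a random function in $\Sigma_r$ with $\mathbb EZ=f$ and $\mathbb E\|Z\|^2\le b$ in $L_2(\mu)$. For each integer $N\ge0$, some $P\in\Sigma_{Nr}$ satisfies $\|f-P\|^2\le b\,\psi(N)$.*

*Proof.* For $N=0$ take $P=0$. Otherwise let $Z_1,\dots,Z_N$ be independent copies of $Z$, and put $P=\frac\lambda N\sum_iZ_i$ with $\lambda=\sqrt N/(1+\sqrt N)$. Since $(1-\lambda)^2=\lambda^2/N=\psi(N)$,

$$\mathbb E\|f-P\|^2=(1-\lambda)^2\|f\|^2+\frac{\lambda^2}N\big(\mathbb E\|Z\|^2-\|f\|^2\big)\le b\,\psi(N).$$

Some realization of $P$ is at least as good as the mean. ∎

**Lemma 2.** *Let $1\le r\le d$ and $0<\rho<\rho_r$. For every $f\in\Gamma_{1,B}$ there is a random $Z\in\Sigma_r$ with $\mathbb EZ(x)=f(x)$ and $\mathbb EZ(x)^2\le(1+\rho)/(2\rho)$ for all $x\in B$.*

*Proof.* On $\mathbb T^d$ expand

$$q_t(\theta)=\prod_{j=1}^d(\cos\theta_j+t\sin\theta_j)=\sum_{k=0}^dt^kh_k(\theta).$$

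For real $t$ we have $q_t\in\Sigma_1$. The $h_k$ are orthogonal, and $\|h_k\|^2=2^{-d}\binom dk$. Taking $t=i$ shows that

$$g(\theta):=\cos\Big(\sum_j\theta_j-\frac{(r-1)\pi}2\Big)=\sum_k\operatorname{Re}(i^{k-r+1})\,h_k(\theta).$$

By Pascal's rule, the projection of $g$ onto the span of $h_0,\dots,h_{r-1}$ has squared norm

$$2^{-d}\sum_{\substack{k<r\\k\equiv r-1\ (\mathrm{mod}\ 2)}}\binom dk=2^{-d}\sum_{k<r}\binom{d-1}k=\frac{\rho_r}2.$$

The divided difference of $t\mapsto q_t$ at $0,\eta,\dots,k\eta$ tends to $h_k$ as $\eta\to0$. Hence, for small $\eta$, some real combination $p$ of $q_0,q_\eta,\dots,q_{(r-1)\eta}$ satisfies $\langle p,g\rangle^2>\frac\rho2\|p\|^2$.

The part of $p$ with frequencies $\pm(1,\dots,1)$ has the form $A\cos(\sum_j\theta_j+b')$, and $A^2/4\ge\langle p,g\rangle^2$. After scaling $p$ and translating $\theta_1$, we obtain $p\in\Sigma_r$ with

$$p(\theta)=\cos\Big(\sum_j\theta_j\Big)+\sum_\epsilon\gamma_\epsilon e^{i\epsilon\cdot\theta},\qquad\sum_\epsilon|\gamma_\epsilon|^2\le\frac1{2\rho}-\frac12, \tag{5}$$

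where $\epsilon$ runs over the nonconstant vectors in $\{\pm1\}^d$.

The polar decomposition of $\widetilde F$ gives $f(x)=C_f\,\mathbb E\cos(w\cdot x+b)$ for a random pair $(w,b)$ and a constant $0\le C_f\le1$. Independently, let $\phi$ be uniform on the subgroup $\{\phi\in\mathbb T^d:\sum_j\phi_j=0\}$. Define

$$Z(x)=C_f\,p(w_1x_1+b+\phi_1,\ w_2x_2+\phi_2,\ \dots,\ w_dx_d+\phi_d).$$

Two integer vectors give the same character of this subgroup exactly when their difference is a constant vector. So the characters $e^{i\epsilon\cdot\phi}$ arising from (5) are nontrivial and distinct. Given $(w,b)$, the variable $Z(x)$ therefore has mean $C_f\cos(w\cdot x+b)$ and variance $C_f^2\sum_\epsilon|\gamma_\epsilon|^2$. Both claims follow. ∎

For the next lemma, fix real functions $v_{kj}\in L_2(\mathbb T)$ and nonzero integers $\xi_1,\dots,\xi_d$. For $J\subset[d]$ and $R\subset[n]$, let $V(J,R)\subset L_2(\mathbb T^J)$ be the complex span of the products $\prod_{j\in J}v_{kj}(\theta_j)$, $k\in R$. Let $\Phi(J,R)$ be the squared norm of the orthogonal projection of $\prod_{j\in J}e^{i\xi_j\theta_j}$ onto $V(J,R)$. Empty products equal $1$. The quantity $\Phi(J,R)$ lies in $[0,1]$ and increases with $R$.

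**Lemma 3.** *We have $\Phi(\{j\},\{k\})\le1/2$ for all $j,k$. Further, let $0<\alpha<1$, let $L\ge0$ be an integer, and let $R=K_1\cup\dots\cup K_r$. Suppose each $K_i$ satisfies $\Phi(\{j\},K_i)\le1-\alpha$ for at least $L$ indices $j\in J$. Then*

$$\Phi(J,R)\le\mathbb P\{\operatorname{Bin}(L,\alpha)<r\}.$$

*Proof.* The Fourier coefficients of a real function at $\xi_j$ and $-\xi_j$ have equal modulus. This gives the first claim.

For the second, use induction on $L$. The cases $r=0$ and $L=0$ are trivial. Otherwise choose $j\in J$ with $\varphi:=\Phi(\{j\},K_1)\le1-\alpha$. Put $W=V(\{j\},K_1)$, $J'=J\setminus\{j\}$ and $R'=K_2\cup\dots\cup K_r$. Splitting each $v_{kj}$ along $W\oplus W^\perp$ shows that

$$V(J,R)\subset\big(W\otimes V(J',R)\big)\oplus\big(W^\perp\otimes V(J',R')\big).$$

Since $\Phi(J',R')\le\Phi(J',R)$, it follows that

$$\Phi(J,R)\le\varphi\,\Phi(J',R)+(1-\varphi)\Phi(J',R')\le(1-\alpha)\Phi(J',R)+\alpha\,\Phi(J',R').$$

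The hypothesis holds on $J'$ with $L-1$ in place of $L$. Binomial probabilities satisfy the same recursion with equality, which completes the induction. ∎

Take the $K_i$ to be singletons, $\alpha=1/2$, $J=[d]$ and $L=d-1$. Then any sum $p$ of at most $r$ real products on $\mathbb T^d$ has Fourier coefficients satisfying

$$|\widehat p(\epsilon)|^2\le\rho_r\|p\|^2,\qquad\epsilon\in\{\pm1\}^d. \tag{6}$$

We next pass to a finite group, where frequencies cannot approach one another. Let $G=(\mathbb Z/8\mathbb Z)^m$, with characters $\chi_a(z)=e^{i\pi a\cdot z/4}$, $a\in G$. A *$G$-network* is a function on $G^d$ that is a sum of $n$ neurons

$$\prod_{j=1}^d\operatorname{Re}\big(\gamma_j\chi_{a_j}(y_j)\big),\qquad\gamma_j\in\mathbb C,\ a_j\in G. \tag{7}$$

For $y\in G^d$, write $s(y)=y_1+\dots+y_d$, with coordinates $s_l(y)$, and put

$$f^*(y)=\frac1m\sum_{l=1}^m\cos\frac{\pi s_l(y)}4.$$

**Lemma 4.** *For every $m$ and every probability measure $\nu$ on $G^d$,*

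$$\mathcal E(n,d)\ge\Delta:=\inf_Q\|f^*-Q\|^2_{L_2(\nu)},$$

*where $Q$ ranges over $G$-networks.*

*Proof.* **Step 1: a weight that rounds frequencies.** Put $M=2^dn+1$ and $\eta=1/(8M)$. On $\mathbb Z$ define

$$\kappa(t)=c\Big(\frac{\sin\eta t}{\eta t}\Big)^{2M},\qquad\kappa(0)=c,$$

with $c$ chosen so that $\sum_t\kappa(t)=8$. This weight is strictly positive because $\eta$ is rational. As a function on $\mathbb R$, it has Fourier transform supported in $[-1/4,1/4]$. By Poisson summation, $\widehat\kappa(\alpha)=\sum_t\kappa(t)e^{i\alpha t}$ vanishes when $\operatorname{dist}(\alpha,2\pi\mathbb Z)>1/4$. For each residue $z$ and real $\alpha$,

$$\sum_{t\equiv z\ (\mathrm{mod}\ 8)}\kappa(t)e^{i\alpha t}=\frac18\sum_{a=0}^7\widehat\kappa\Big(\alpha-\frac{\pi a}4\Big)e^{i\pi az/4}. \tag{8}$$

Since $\pi/4>1/2$, at most one term on the right is nonzero. Thus the left side, as a function of $z$, is a multiple of a single character. Taking $\alpha=0$ shows that every residue class has mass $1$.

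**Step 2: averaging a network.** Fix $\tau\in\mathbb R^m$ with rationally independent coordinates. For $t=(t_1,\dots,t_d)\in(\mathbb Z^m)^d$, let $[t]\in G^d$ be its residue, and put

$$x(t)=(\tau\cdot t_1,\dots,\tau\cdot t_d),\qquad\widetilde\nu(t)=\nu([t])\prod_{j,l}\kappa(t_{jl}).$$

Then $\widetilde\nu$ is a probability measure. Given $P\in\Sigma_n$, let $Q(y)$ be the average of $P(x(t))$ over $[t]=y$ with weights $\prod_{j,l}\kappa(t_{jl})$. These weights form a product measure, and by (8) each factor $\cos(a\,\tau\cdot t_j+b)$ averages to a factor as in (7). Hence $Q$ is a $G$-network. Jensen's inequality gives

$$\sum_t\widetilde\nu(t)\,\big|f^*([t])-P(x(t))\big|^2\ge\Delta. \tag{9}$$

**Step 3: truncation.** If $g$ is a linear combination of at most $M$ functions $e^{i\alpha z}$ on $\mathbb Z$, with real $\alpha$, then

$$|g(z)|\le c_M(1+|z|)^{M-1}\max_{0\le u<M}|g(u)|, \tag{10}$$

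where $c_M$ depends only on $M$. This follows by induction on $M$. For $M=1$ the modulus is constant. For $M>1$ and one of the frequencies $\alpha$, the function $g(z+1)-e^{i\alpha}g(z)$ has at most $M-1$ terms, and its modulus bounds $\big||g(z+1)|-|g(z)|\big|$.

On a residue class $t=y+8z$, $z\in\mathbb Z^{md}$, the error $g(z)=f^*(y)-P(x(t))$ is a combination of at most $M$ characters. Applying (10) in each variable gives

$$|g(z)|^2\le c_M^{2md}\prod_{j,l}(1+|z_{jl}|)^{2M-2}\max_{u\in\{0,\dots,M-1\}^{md}}|g(u)|^2.$$

The product is summable against the weights, because $\kappa(t)=O(|t|^{-2M})$. Since $\kappa>0$, the maximum is at most a constant times the weighted sum of $|g|^2$ over the class. None of these constants depends on $P$. So for $0<\delta<1$ there is a finite set $\Omega$ of positive mass, independent of $P$, that carries at least a fraction $1-\delta$ of the sum in (9).

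**Step 4: the target.** Let $\mu$ be the image under $t\mapsto x(t)$ of $\widetilde\nu$ conditioned on $\Omega$, and let $B=x(\Omega)$. By Kronecker's theorem, $\{\lambda\tau:\lambda\in\mathbb R\}$ is dense in $\mathbb T^m$. Choose $\lambda_l$ so that $\lambda_l\tau$ is close in $\mathbb T^m$ to $\pi/4$ times the $l$th unit vector. Since $\Omega$ is finite, we can arrange that

$$f(x)=\frac1m\sum_{l=1}^m\cos\big(\lambda_l(x_1+\dots+x_d)\big)\in\Gamma_{1,B}$$

satisfies $|f(x(t))-f^*([t])|\le\delta$ on $\Omega$. Then $\|f-P\|_{L_2(\mu)}\ge\sqrt{(1-\delta)\Delta}-\delta$ for all $P\in\Sigma_n$. Let $\delta\to0$. ∎

The measure $\nu$ will be built from the sets

$$H=\{y:s(y)\in4G\},\qquad H_+=\{y:s(y)=0\},\qquad H_-=\{y:s(y)=(4,\dots,4)\}.$$

Here $H$ is a subgroup of $G^d$ containing $H_\pm$. Write $\|\cdot\|_H$ for its $L_2$ norm. Let $\Lambda Q=\frac12(\mathbb E_{H_+}Q-\mathbb E_{H_-}Q)$, where both averages are uniform.

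**Lemma 5.** *Every $G$-network $Q$ satisfies $|\Lambda Q|^2\le n\|Q\|_H^2$. If $r\ge1$ is an integer with $(4r+1)\rho_r\le1/2$, then also*

$$|\Lambda Q|^2\le\big(\lfloor n/r\rfloor+8n\rho_r\big)\|Q\|_H^2.$$

*Proof.* Characters of $G^d$ are indexed by tuples in $G^d$. Two tuples give the same character of $H$ exactly when they differ by $(t,\dots,t)$ with $t\in2G$. We then call them *equivalent*.

Call $a\in G$ *odd* if the sum of its coordinates is odd. Odd elements have order $8$, and oddness is preserved by negation and by adding elements of $2G$. The functional $\Lambda$ equals $1$ on the characters $(a,\dots,a)$ with $a$ odd, and $0$ on all others. For a coset $c=a+2G$ of odd elements, let $\beta(c)$ be the Fourier coefficient of $Q|_H$ at $(a,\dots,a)$. Then

$$\Lambda Q=\sum_c\beta(c). \tag{11}$$

The neuron (7) involves only the tuples $(\pm a_1,\dots,\pm a_d)$. Call it *diagonal* if all $a_j\in\{a,-a\}$ for some odd $a$. Only diagonal neurons contribute to the $\beta(c)$, and each contributes to one coset. So (11) has at most $n$ nonzero terms, and the first claim follows from Cauchy–Schwarz and Parseval.

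**Step 1: grouping diagonal neurons.** Let $A$ be a set of representatives of the odd elements under the relation $a'\in\pm a+4G$. For $t\in4G$ the character $\chi_t$ is real, and $\prod_j\chi_t(y_j)=1$ on $H$. Hence, on $H$, each diagonal neuron can be rewritten with $a_1=\dots=a_d=a\in A$.

Let $n_a$ be the number of neurons assigned to $a$. Their sum is $p_a(\pi a\cdot y_1/4,\dots,\pi a\cdot y_d/4)$, where $p_a$ is a sum of $n_a$ real products on $\mathbb T^d$ with frequencies in $\{\pm1\}^d$. This sum contributes $\widehat p_a(\epsilon)$ at the tuple $\epsilon a=(\epsilon_1a,\dots,\epsilon_da)$.

By a *pair* we mean $(a,\epsilon)$ with $a\in A$ and $\epsilon$ nonconstant. The tuple $\epsilon a$ of a pair has exactly two distinct entries, so it is not equivalent to a constant tuple. Moreover, distinct pairs give inequivalent tuples. Indeed, if $\epsilon a$ and $\epsilon'a'$ are equivalent, they split the coordinates in the same way, so $\epsilon'=\sigma\epsilon$ for a sign $\sigma$. Then $2(a-\sigma a')=0$, that is, $a-\sigma a'\in4G$, and so $a=a'$. Finally, $\sigma=-1$ would give $4a=0$, which is impossible.

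**Step 2: interference from the other neurons.** Call a pair *blocked* if its tuple is equivalent to one of the tuples of a nondiagonal neuron. We claim that each nondiagonal neuron blocks at most four pairs.

Suppose it blocks $(a,\epsilon)$. Then one of its tuples has exactly two distinct entries, $u=a+t$ and $u'=-a+t$ with $t\in2G$, and both are odd. We have $u'\ne-u$, since the neuron is not diagonal. The coordinates therefore fall into two groups, according as $a_j\in\{\pm u\}$ or $a_j\in\{\pm u'\}$. Any tuple of this neuron with only two distinct entries is constant on each group. There are four such tuples, and by Step 1 each blocks at most one pair.

If $b_a$ is the number of blocked pairs with first entry $a$, we conclude that

$$\sum_{a\in A}(n_a+b_a/4)\le n.$$

Call $a$ *heavy* if $n_a+b_a/4\ge r$, and *light* otherwise. At most $\lfloor n/r\rfloor$ elements are heavy.

**Step 3: the contribution of light elements.** Let $U_a$ be the sum of $|\widehat p_a(\epsilon)|^2$ over unblocked pairs $(a,\epsilon)$. For such a pair, $\widehat p_a(\epsilon)$ is the full Fourier coefficient of $Q|_H$ at $\epsilon a$. Parseval's identity gives

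$$\|Q\|_H^2\ge\sum_c|\beta(c)|^2+\sum_aU_a. \tag{12}$$

If $a$ is light, then $n_a<r$, and at most $4r+1$ sign vectors are constant or blocked. By (6),

$$U_a\ge\big(1-(4r+1)\rho_r\big)\|p_a\|^2\ge\tfrac12\|p_a\|^2.$$

The contribution of $a$ to (11) is $\widehat p_a(1,\dots,1)+\widehat p_a(-1,\dots,-1)$. By (6) again, its modulus is at most $2\sqrt{\rho_r}\,\|p_a\|\le\sqrt{8\rho_rU_a}$. Thus

$$|\Lambda Q|\le\sum_{c\text{ containing a heavy }a}|\beta(c)|+\sum_{a\text{ light},\ n_a\ge1}\sqrt{8\rho_rU_a}.$$

The two sums have at most $\lfloor n/r\rfloor$ and $n$ terms, respectively. Cauchy–Schwarz and (12) finish the proof. ∎

**Proof of Theorem 1.** Combining Lemmas 1 and 2 and letting $\rho\to\rho_r$, we get

$$\mathcal E(n,d)\le\frac{1+\rho_r}{2\rho_r}\,\psi(\lfloor n/r\rfloor),\qquad1\le r\le d. \tag{13}$$

For the lower bounds, let $S$ be either constant in Lemma 5, so that $|\Lambda Q|^2\le S\|Q\|_H^2$. It does not depend on $m$. Let $\nu_0$ and $\nu_1$ be uniform on $H$ and on $H_+\cup H_-$, and set

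$$\nu=\frac{\nu_1+\sqrt S\,\nu_0}{1+\sqrt S}.$$

We have $f^*=\pm1$ on $H_\pm$, so $\Lambda f^*=1$. Under $\nu_0$, the function $f^*$ is an average of $m$ independent uniform signs, so $\|f^*\|_H=m^{-1/2}$. For a $G$-network $Q$ and $g=f^*-Q$,

$$1=\Lambda g+\Lambda Q\le\|g\|_{L_2(\nu_1)}+\sqrt S\big(\|g\|_{L_2(\nu_0)}+m^{-1/2}\big)\le(1+\sqrt S)\|g\|_{L_2(\nu)}+\sqrt{S/m},$$

where the last step is Cauchy–Schwarz. Applying Lemma 4 and letting $m\to\infty$ gives

$$\mathcal E(n,d)\ge\psi(S). \tag{14}$$

Part (a) follows from (14) with $S=n$, from (13) with $r=d$ and $\rho_d=1$, and from $\psi(N)\le1/(N+1)$.

For part (b), the condition $d\ge32$ ensures $1\le r_-\le d/2$. Hoeffding's inequality [12] bounds each one-sided deviation of size $t$ of $\operatorname{Bin}(d-1,1/2)$ from its mean by $e^{-2t^2/(d-1)}$. With $t=\sqrt{2d\ln d}$, it gives

$$\rho_{r_-}\le d^{-4},\qquad\rho_{r_+}\ge1-d^{-4}.$$

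The upper bound in (3) now follows from (13) with $r=r_+$.

Also $(4r_-+1)\rho_{r_-}\le1/2$. Put $N=\lfloor n/r_-\rfloor$. Since $n<(N+1)d/2$, the constant $S=N+8n\rho_{r_-}$ is at most $N+4(N+1)d^{-3}$. Therefore

$$1+\sqrt S\le(1+\sqrt N)(1+2d^{-3/2}),$$

and (14) yields $\mathcal E(n,d)\ge(1-4d^{-3/2})\psi(N)\ge(1-1/d)\psi(N)$. ∎

## 4 | HARD FUNCTIONS IN $\Gamma_{C,B}$

### 4.1 | A covering property

A general factor $v_{kj}$ may contain every frequency, so the neurons of (1) cannot be sorted by frequency as in Lemma 5. Instead, for each of at least half of the frequencies of $f_m$, we divide all the neurons into few groups to which Lemma 3 applies. Repeated random selection would lose a logarithmic factor, which the next lemma avoids. A family of sets is *hereditary* if it is closed under taking subsets.

**Lemma 6.** *Let $q\ge2$ be an integer, and let $K\subset[n]$ contain each element independently with probability $2/q$. If $\mathcal F$ is hereditary and $\mathbb P\{K\in\mathcal F\}\ge1/2$, then some $q$ members of $\mathcal F$ cover all but at most $q$ elements of $[n]$.*

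*Proof.* For hereditary families $\mathcal F_1,\dots,\mathcal F_q$, let $u$ be the least number of elements left uncovered by sets $K_i\in\mathcal F_i$, $i\in[q]$. Put $u=\infty$ if a family is empty. We show by induction on $n$ that

$$\prod_{i=1}^q\mathbb P\{K\in\mathcal F_i\}\le e^{-u}. \tag{15}$$

Taking all families equal to $\mathcal F$ then gives $u\le q\ln2$.

The cases $n=0$ and $u=\infty$ are trivial. Otherwise define hereditary families on $[n-1]$ by

$$\mathcal F_i^0=\{X\subset[n-1]:X\in\mathcal F_i\},\qquad\mathcal F_i^1=\{X\subset[n-1]:X\cup\{n\}\in\mathcal F_i\}.$$

Let $a_i\ge b_i$ be their probabilities, and let $A=\prod_ia_i$. The left side of (15) equals $\prod_i\big((1-\frac2q)a_i+\frac2qb_i\big)$.

The families $\mathcal F_i^0$ leave at least $u-1$ elements of $[n-1]$ uncovered. If one of them is replaced by $\mathcal F_i^1$, they leave at least $u$. By induction,

$$A\le e^{1-u},\qquad b_i\prod_{k\ne i}a_k\le e^{-u}.$$

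If $A\le e^{-u}$, then (15) follows from $b_i\le a_i$. Otherwise $A=e^{t-u}$ with $0<t\le1$, and $b_i/a_i\le e^{-t}$. The left side of (15) is then at most

$$e^{t-u}\Big(1-\frac2q(1-e^{-t})\Big)^q\le e^{t-u-2(1-e^{-t})}\le e^{-u},$$

because $2(1-e^{-t})\ge t$ on $[0,1]$. ∎

### 4.2 | Averages of plane waves

**Proof of Theorem 2.** Put $D=d-1$. Let $\Phi_l$ be the quantity of Lemma 3 for the factors of $P$ and $\xi_1=\dots=\xi_d=l$.

The $l$th Fourier coefficient of $P$ in the variable $x_d$ lies in $V([D],[n])$. For $l\in[m]$, that of $f_m$ is $\frac1{2m}e^{il(x_1+\dots+x_D)}$. The coefficients at $-l$ are their conjugates. By Parseval's identity,

$$\|f_m-P\|^2\ge\frac1{2m^2}\sum_{l=1}^m\big(1-\Phi_l([D],[n])\big). \tag{16}$$

It suffices to show that the sum is at least $m/4$.

The space $V(J,K)$ has dimension at most $|K|$ and is closed under conjugation, so $\Phi_l=\Phi_{-l}$. For nonempty $J$, Bessel's inequality applied to each vector of an orthonormal basis of $V(J,K)$ gives

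$$\sum_{l=1}^m\Phi_l(J,K)\le|K|/2. \tag{17}$$

If $D\le576$, then $m\ge n$, and (17) shows that the sum in (16) is at least $m/2$.

Now assume $D>576$. Put $L=\lceil D/3\rceil$ and $q=\lfloor L/16\rfloor$, so that $q\ge D/72\ge2$. Define the hereditary families

$$\mathcal F_l=\Big\{K\subset[n]:\ \frac1D\sum_{j=1}^D\Phi_l(\{j\},K)\le\frac12\Big\}.$$

By Lemma 3, each of them contains all singletons. For the random set $K$ of Lemma 6, Markov's inequality and (17) give

$$\sum_{l=1}^m\mathbb P\{K\notin\mathcal F_l\}\le\mathbb E|K|=\frac{2n}q.$$

Hence $\mathbb P\{K\in\mathcal F_l\}\ge1/2$ for all but at most $4n/q\le288n/D\le m/2$ values of $l$.

Fix an $l$ with this property. By Lemma 6, after adding the uncovered elements as singletons, $[n]$ is a union of at most $2q\le L/8$ members of $\mathcal F_l$. By Markov's inequality, each member $K$ has $\Phi_l(\{j\},K)\le3/4$ for at least $D/3$ indices $j\in[D]$, and so for at least $L$. Lemma 3 with $\alpha=1/4$ and Chebyshev's inequality give

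$$\Phi_l([D],[n])\le\mathbb P\{\operatorname{Bin}(L,1/4)<L/8\}\le\frac{12}L\le\frac12.$$

This holds for at least $m/2$ values of $l$, so the sum in (16) is at least $m/4$. ∎

### 4.3 | Positive definite and Schwartz functions

Two subclasses were singled out in [2], the positive definite functions and the Schwartz functions. The targets in Lemma 4 and Theorem 2 are averages of cosines with zero phase. Multiplying one of them by $e^{-\eta\|x\|^2}$ gives a positive definite Schwartz function with Fourier mass $1$. As $\eta\to0$, this function converges to the original target uniformly on $B$. Thus Theorem 1 and (4) remain true when the supremum defining $\mathcal E(n,d)$ is restricted to functions in both subclasses.

## 5 | CONCLUSION

The worst squared error of Silvescu's FNN on $\Gamma_{C,B}$ has order $C^2\min(1,d/n)$, and it is asymptotic to $C^2d/(2n)$ when $d$ and $n/d$ grow. A number of neurons proportional to $d/\varepsilon^2$ is therefore necessary and sufficient for $L_2$ error $\varepsilon C$, for all $\varepsilon$ below an absolute constant. No other choice of real univariate factors improves this order.

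Some questions remain. The sharp constant concerns the worst measure $\mu$ and cosine factors. For the uniform measure, and for general product networks, we have determined only the order. The construction behind the upper bounds uses difference quotients, and we have not bounded its output weights. Finally, the exact value of $\mathcal E(n,d)$ for fixed $d\ge2$ is still open.
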